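# How Fast Can Federated Learning Converge Under Bit Errors? The Exact Exponent of the Downlink Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence bounds for federated learning (FL) suggest that the downlink tolerates a lower bit error rate (BER) than the uplink. However, these are upper bounds for one aggregation rule. This paper determines what the best possible server can achieve when clients train from the corrupted model they receive. Let $p$ be the downlink BER, $d$ the model dimension, and $D=pd/\ln 2$. For smooth non-convex losses in high dimension, with one local step per round, the optimal number of rounds to reach gradient norm $\epsilon$ is $\epsilon^{-(4+4D)}$ up to logarithmic factors. If clients also report the bits they received, it is $\Theta(\epsilon^{-(4+D)})$, and the corresponding lower bound on gradient evaluations holds for any number of local steps. Uplink errors at the same BER leave the error-free exponent $4$ unchanged. Consequently, the error-free rate over $K$ rounds can be kept if and only if $p=O(1/(d\log K))$.

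## I. Introduction

In wireless federated learning (FL), a model crosses a noisy link in every round, and driving the bit error rate (BER) towards zero costs energy. Qu et al. [1] therefore asked how many bit errors FL can absorb. They bounded the convergence of federated averaging with errors on either link. By equating the two bounds, they concluded that the tolerable downlink BER is proportional to the tolerable uplink BER.

Related analyses also give sufficient conditions. To keep the $O(1/\sqrt K)$ rate over $K$ rounds in dimension $d$, the bound in [1] needs a downlink BER of $O(1/(dK))$. Its extension [2] accounts for the bias of bit flips, which [1] treats as zero, and lets the BER decay quadratically in the round index. Additive channel noise is studied in [3]–[5]. The non-convex bounds in [5], [6] contain a floor proportional to the mean squared downlink distortion, which for bit flips corresponds to the requirement $O(1/(d\sqrt K))$.

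These results do not say what a better server could do, and the question of a lower bound is raised in [5]. Without channel errors, $\Theta(\epsilon^{-4})$ stochastic gradients are optimal for reaching gradient norm $\epsilon$ [7], [8]. Lower bounds are also known for an arbitrary norm-bounded gradient bias [9], but that model does not capture a channel whose law is known. Here we keep the client procedure of [1] and optimize over all servers.

This paper makes three contributions.

1) We prove lower bounds for every server. Downlink errors raise the *exponent* of $1/\epsilon$ by an amount proportional to the expected number of errors per bit plane.
2) We give servers that attain these exponents and have no error floor. With one local step, knowing what the clients received is worth exactly a factor of four in BER, as measured by the exponent.
3) We show that a downlink BER of order $1/(d\log K)$ is the threshold for keeping the error-free rate. Extra training buys uplink tolerance at least linearly, but downlink tolerance only logarithmically.

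Several ideas are borrowed. Chains of hidden directions come from [7], [8], and oracles that reveal one biased coin come from [10]. One of our servers adapts probabilistic error cancellation from quantum computing [11]. In that field, the overheads $e^{4\lambda}$ for cancellation and $e^{\lambda}$ for post-selection, at $\lambda$ expected faults, are familiar [12], and lower bounds on mitigation overhead are known [13]. Our main new ingredient is a smooth loss that forces every adaptive server to pay such an overhead for every relevant bit plane, multiplied by the full $\epsilon^{-4}$ cost.

Section II sets up the model, and Section III states the results. Section IV discusses their size and scope, and Section V concludes. All proofs are in the Appendix.

## II. System Model

We first fix the learning task and then describe the links, the clients and the server.

### A. Federated Learning

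A server and $n$ clients minimize $f:\mathbb R^d\to\mathbb R$ over $K$ rounds, starting from a given model $w_0$. The data are i.i.d. across clients, as in the experiments of [1]. Every client therefore draws independent stochastic gradients $\tilde\nabla f$ of the same loss.

### B. Federated Learning with Communication Error

A vector is sent as an error-free header $(a,b)$, with $a\le b$, and bits $z_{i,k}\in\{0,1\}$ that represent

$$w_i=a+(b-a)\sum_{k\ge1}z_{i,k}2^{-k}.\tag{1}$$

This is the format of [2]. As in [1], [2], we neglect quantization error, which we formalize by using the infinite expansion. The bits with a common index $k$ form the $k$th *bit plane*. Each downlink bit flips with probability $p<1/2$, and each uplink bit with probability $p_u<1/2$. Flips are independent across bits, clients and rounds. We write

$$D=\frac{pd}{\ln 2}.$$

A client that receives the model $w'$ computes

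$$w^{(0)}=w',\qquad w^{(t+1)}=w^{(t)}-\eta\tilde\nabla f(w^{(t)}),\qquad \Delta w=w^{(\tau)}-w^{(0)}.\tag{2}$$

We require $0<\eta\tau L\le1$, where $L$ is the smoothness constant. This follows from the step-size condition used in [1]. We consider two types of client.

- A **plain** client uploads only $\Delta w$, with its smallest and largest entries as the header. This is the client of [1].
- A **reporting** client also tells the server, without error, which bits it received.

The server is an arbitrary randomized algorithm that knows all system parameters. In each round it chooses a header and bits for each client, using everything it has seen. After $K$ rounds it outputs any model $\hat w$.

## III. BER Tolerance: Lower and Upper Bounds

We first explain where the exponents come from and then state the results.

### A. Intuitive Analysis

A gradient with error $\epsilon$ must be evaluated within about $\epsilon/L$ of the intended model. If the weights have range $R$, about $B=\log_2(LR/\epsilon)$ bit planes therefore matter. They all arrive intact with probability

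$$(1-p)^{dB}\approx(\epsilon/LR)^{D}.$$

With reporting clients, the server can discard all other replies at a cost of $(LR/\epsilon)^D$.

With plain clients, the server may be unable to tell which replies to discard. In the worst case, each significant flip reverses the sign of the useful part of the gradient. Its mean then shrinks by $(1-2p)^{dB}\approx(\epsilon/LR)^{2D}$. Detecting a signal in noise costs its inverse square, which gives $(LR/\epsilon)^{4D}$.

Uplink errors occur after the gradient has been evaluated. An affine correction removes their bias, and they only add variance.

### B. Theoretical Analysis

**Assumption 1.** *$f$ is $L$-smooth and $f(w_0)-\inf f\le F$.*

**Assumption 2.** *For all $w$, $\mathbb E\tilde\nabla f(w)=\nabla f(w)$ and $\mathbb E\|\tilde\nabla f(w)-\nabla f(w)\|^2\le\sigma^2$.*

**Assumption 3.** *$w_0$ lies in $\mathcal Q=[-R/2,R/2]^d$, and $w_i\,\partial_if(w)\ge0$ whenever $w\in\mathcal Q$ and $|w_i|=R/2$.*

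Assumption 3 says that the loss does not push a weight out of a range of length $R$. Thus $R$ plays the role of $\mathrm{range}(\mathbf w_m)$ in [1]. A server is **$\epsilon$-accurate** if $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 1–3.

**Theorem 1 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\ln\max\{LF/\epsilon^2,\,LR/\epsilon,\,\sigma/\epsilon\}$, and suppose that*

$$\min\Big\{\frac{LF}{\epsilon^2},\frac{LR}{\epsilon}\Big\}\ge C,\qquad \frac{\sigma^2}{\epsilon^2}\ge C(1+D)\Lambda^3,\qquad d\ge C(1+D)\Lambda^2\frac{LF}{\epsilon^2}.\tag{3}$$

*Then every $\epsilon$-accurate server obeys the following bounds, even if $p_u=0$.*

*(a) For either type of client and every $\tau$,*

$$nK\tau\ \ge\ c\,\frac{LF\sigma^2}{\epsilon^4}\Big(\frac{cLR}{\epsilon}\Big)^{D}.\tag{4}$$

*(b) For plain clients and $\tau=1$,*

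$$nK\ \ge\ \frac{c}{\Lambda^2}\,\frac{LF\sigma^2}{\epsilon^4}\Big(\frac{cLR}{\epsilon}\Big)^{4D}.\tag{5}$$

*Proof.* See Appendix A.

**Theorem 2 (Upper bounds).** *Let $\epsilon^2\le\min\{\sigma^2,LF\}$, and put*

$$X=2+\frac{8\sqrt{pd}\,LR}{\epsilon},\qquad \omega=\frac{2d\,p_u(1-p_u)}{3(1-2p_u)^2}.$$

*For every $d$, there is an $\epsilon$-accurate server with $\tau=1$ and*

$$K\le C\,\frac{LF}{\epsilon^2}\Big(1+\frac{(1+\omega)V}{n\epsilon^2}\,X^{D^*}\Big),\tag{6}$$

*where $C$ is an absolute constant and*

- *for reporting clients, $D^*=d\log_2\frac1{1-p}$ and $V=\sigma^2$;*
- *for plain clients, $D^*=2d\log_2\frac1{1-2p}$ and $V=\sigma^2+pdL^2R^2$.*

*Proof.* See Appendix B.

In (4) and (5), the factor $LF\sigma^2/\epsilon^4$ is the error-free cost, and the last factor is the price of the downlink. As $p\to0$, the two values of $D^*$ are $D(1+O(p))$ and $4D(1+O(p))$, so the exponents match.

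**Corollary 1.** *Fix $L,F,\sigma,R>0$ and $n$, and let $p_u=O(1/d)$.*

*(i) Fix $D$ and $\tau=1$, and let $\epsilon\to0$ with $d\ge\epsilon^{-3}$. With reporting clients, the optimal number of rounds is $\Theta(\epsilon^{-4-D})$. With plain clients, it is $\epsilon^{-4-4D}$ up to a factor $O(\log^2(1/\epsilon))$.*

*(ii) Let $K\to\infty$ with $d\ge K$, where $p$ may depend on $K$. For either type of client, the guarantee $\mathbb E\|\nabla f(\hat w)\|^2=O(1/\sqrt K)$ is achievable with bounded $\tau$ if and only if*

$$p=O\Big(\frac1{d\log K}\Big).$$

*Proof.* See Appendix C.

**Remark 1 (How far the earlier bounds can be improved).** At a constant BER, the bounds in [1], [2], [6] do not tend to zero. With one local step, changing only the server replaces this floor by a squared gradient norm of order $K^{-1/(2+2D)}$. In high dimension, no server attains a better power of $K$. Likewise, the BER requirement can be relaxed from $1/(d\sqrt K)$ to $1/(d\log K)$, and no further.

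**Remark 2 (The difference between the two links).** Let $n\le\sigma^2/\epsilon^2$, and allow $A\cdot LF\sigma^2/\epsilon^4$ stochastic gradients, where $A$ exceeds a large constant. With a perfect downlink, (6) shows that the uplink tolerates

$$p_u=\Omega(\min\{A/d,1\}).$$

With a perfect uplink, under (3) and for $\epsilon<cLR$, inequality (4) forces

$$p\le\frac{\ln(A/c)}{d\,\log_2(cLR/\epsilon)}.$$

Hence the proportionality in Eq. (8) of [1] does not describe the optimal tolerances. The budget $A$ may be spent on more clients. Additional clients therefore do help the downlink, but only logarithmically.

## IV. Numerical Examples and Discussions

### A. Size of the Exponents

The table evaluates the two exponents for the LeNet-300-100 model used in [1], which has $d=266{,}610$. These are values of the formulas, not experimental results.

| Downlink BER | $D$ | Reporting: $4+D$ | Plain: $4+4D$ |
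|---|---|---|---|
| $10^{-7}$ | 0.038 | 4.04 | 4.15 |
| $10^{-6}$ | 0.385 | 4.38 | 5.54 |
| $10^{-5}$ | 3.85 | 7.85 | 19.4 |
| $10^{-4}$ | 38.5 | 42.5 | 158 |

The experiments in [1] train this model successfully at a downlink BER of $10^{-4}$. Our constants are not optimized, so the table makes no prediction about those runs. It does suggest that their success depends on a moderate target accuracy or on structure beyond Assumptions 1–3.

### B. Scope of the Results

The lower bounds are worst-case over both the loss and the gradient noise. Like the bound in [8], they need high dimension. They concern clients that follow (2), so $p$ is the residual BER after channel decoding. Clients that decode further, or that combine several broadcasts, are outside the model.

The server for plain clients sends different bits to different clients. If a single common broadcast is required, (6) still holds with $n$ replaced by $1$, and Corollary 1 is unchanged.

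We do not show that the uplink factor $1+\omega$ is optimal. For plain clients with $\tau\ge2$ we prove only (4). Whether local steps can lower the exponent from $4+4D$ towards $4+D$ remains open.

## V. Conclusion

We determined the optimal convergence exponent of single-step FL when clients train from a model with bit errors. It is $4+4D$ for plain clients and $4+D$ for reporting clients, while uplink errors at the same BER leave it at $4$. The error floor in earlier bounds can thus be removed by the server. The greater fragility of the downlink remains for every server, as long as clients train from the model they receive.

## Appendix

### A. Proof of Theorem 1

We prove cases (a) and (b) together. A server can ignore reports and simulate uplink errors. We may therefore take $p_u=0$, and assume reporting clients in case (a). The four lemmas below are proved in Appendix D.

**Parameters.** Let $\kappa\le1/40$ and $\ell\ge4$ be the positive absolute constants of Lemma 1. Put $S=nK\tau$ and

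$$r=\frac{12\ell\epsilon}{\kappa L},\quad M=\Big\lfloor\frac{\ell F}{3Lr^2}\Big\rfloor,\quad B=\Big\lfloor\log_2\frac{R}{32r}\Big\rfloor,\quad m=\Big\lceil\frac{64(1+D)\Lambda}{\kappa}\Big\rceil .$$

For $C$ large enough, (3) gives

$$\Lambda\ge1,\quad M\ge1,\quad 3\le B\le2\Lambda,\quad Mm+3\le d/B,\quad pB^2\le1.\tag{7}$$

We may assume $S\le e^{(3+4D)\Lambda}$, since otherwise (4) and (5) already hold. Then

$$\ln(S+1)\le\kappa m/16,\qquad \kappa m/16\ge4.\tag{8}$$

Let $\nu=(1-p)^B$. Set $\rho=0$ in case (a), and $\rho=\nu/(2-\nu)$ in case (b).

**The loss.** Take $w_0=(R/4,-R/4,0,\dots,0)$, and write

$$x=(w-w_0)/r=(y,v),\qquad y=(y_0,y_1,\dots,y_M).$$

Here $y_0\in\mathbb R^2$, the blocks $y_1,\dots,y_M$ lie in $\mathbb R^m$, and $v$ holds the remaining coordinates. Let $u_0=0$. Draw the unit vectors $u_1,\dots,u_M$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

Fix two smooth functions on $\mathbb R$:

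- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1/8,1/8]$, and vanishes outside $(-1/4,1/4)$.
- $H$ vanishes on $(-\infty,\kappa/2]$, satisfies $0\le H'\le1$, and has $H'=1$ on $[\kappa,\infty)$.

For $1\le j\le M$ and $q\in\mathbb R^m$, define

$$\phi=(1+\rho)\chi-\rho,\qquad g(v)=\prod_i\phi(v_i),\qquad \Gamma(v)=\sqrt{1+\|v\|^2},$$

$$\psi_j(y)=2-\tfrac12\|y_j-2u_j\|^2,\qquad U(y)=\tfrac12\|y\|^2-\sum_{j=1}^MH(\psi_j(y)),$$

$$P_j(y;q)=\langle q,y_j\rangle\,\chi(\|y_j\|)\prod_{l=0}^{j-1}\chi(\|y_l-u_l\|).$$

The loss is $f(w)=(Lr^2/\ell)\,\Phi(x)$, where

$$\Phi(y,v)=U(y)+\Gamma(v)-\kappa\,g(v)\sum_{j=1}^MP_j(y;u_j).\tag{9}$$

Under $U$, block $j$ has a shallow minimum at $0$ and a deeper one at $u_j$. The last term in (9) pushes the first unfinished block towards $u_j$. This push is multiplied by the gate $g(v)$, which bit errors disturb.

We say that $y$ **hits** block $j$ if $\psi_j(y)\ge\kappa/2$. Let $J(y)$ be the index $j\ge1$ such that $\|y_j\|\le1/4$ and $\|y_l-u_l\|\le1/4$ for all $0\le l<j$. Put $J(y)=0$ if there is no such index. The sets $\{J=j\}$, $j\ge1$, are closed and pairwise disjoint, and $\{J=j\}$ contains the support of $P_j$.

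**Lemma 1.** *There are absolute constants $0<\kappa\le1/40$ and $\ell\ge4$ such that:*

*(i) $\Phi$ is $\ell$-smooth and $\Phi(0)-\inf\Phi\le3M$;*

*(ii) $x_i\,\partial_i\Phi(x)\ge0$ whenever $|x_i|\ge5$;*

*(iii) if $\|\nabla\Phi(y,v)\|\le\kappa/6$, then $y$ hits all $M$ blocks.*

Part (i) gives Assumption 1. If $|w_i|=R/2$, then $x_i$ has the sign of $w_i$ and $|x_i|\ge R/(4r)\ge5$, so (ii) gives Assumption 3. Since $\nabla f=(12\epsilon/\kappa)\nabla\Phi$, part (iii) applies whenever $\|\nabla f(w)\|\le2\epsilon$.

**The stochastic gradient.** Partition the coordinates of $v$ into groups $\mathcal G_1,\dots,\mathcal G_s$, and let $g_k(v)=\prod_{i\in\mathcal G_k}\phi(v_i)$.

- In case (a), take $s=1$ and $h_1(v)=\mathbf 1\{\|v\|_\infty\le1/4\}$.
- In case (b), take $s=B$ groups of size at most $\lceil d/B\rceil$, and $h_k=\prod_{k'\ne k}g_{k'}$.

In both cases,

$$|h_k|\le1,\qquad h_kg_k=g,\qquad \sum_kh_k\nabla g_k=\nabla g.\tag{10}$$

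Put $\gamma=24s\sqrt m\,\epsilon/(\kappa\sigma)$, which is at most $1$ by (3). A gradient call at $(y,v)$ draws $\theta\in\{0,1\}$, $k\in[s]$ and $I\in[m]$ independently and uniformly. With $J=J(y)$, it then draws a sign $\zeta\in\{\pm1\}$. The mean of $\zeta$ is $\gamma\theta h_k(v)\sqrt m\,u_{J,I}$ if $J\ge1$, and is $0$ if $J=0$. With $q=\sqrt m\,\zeta e_I/\gamma$ and $P_0\equiv0$, the call returns

$$\tilde\nabla\Phi=\big(\nabla U(y),\ 2(1-\theta)\nabla\Gamma(v)\big)-2\kappa\theta\big(g_k(v)\nabla_yP_J(y;q),\ sP_J(y;q)\nabla g_k(v)\big).\tag{11}$$

**Lemma 2.** *The vector (11) has mean $\nabla\Phi$ and variance at most $4s^2m/\gamma^2$.*

Hence $\tilde\nabla f=(12\epsilon/\kappa)\tilde\nabla\Phi$ satisfies Assumption 2. In the variable $x$, a local step subtracts $(\eta L/\ell)\tilde\nabla\Phi$, and $\eta L/\ell\le1/(4\tau)$.

**The record.** Order the $S$ calls by round, client and local step. The *record* starts with the server's random seed. For each call, it then lists $y,\theta,k,I$, the visible part of $v$, and finally $\zeta$.

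- In case (a), all of $v$ is visible. The bits a client receives are also recorded, before its calls.
- In case (b), all of $v$ is visible if $\theta=0$. Only the coordinates in $\mathcal G_k$ are visible if $\theta=1$.

By (11), the record and $u=(u_1,\dots,u_M)$ determine everything the server sees, sends and outputs. Let $J_t$ and $\zeta_t$ be the values at call $t$. Let $\mu_t$ be the conditional mean of $\zeta_t$ given $u$ and all entries that precede $\zeta_t$.

**Lemma 3.** *For every $t$, $\mathbb E\mu_t^2\le\gamma^2\beta$. Here $\beta=2^{-D(B-3)}$ in case (a), and $\beta=2^{-4D(B-3)}$ in case (b).*

**Lemma 4.** *Let $\mathcal E_j$ be the event that the $y$-part of some call or of the output hits block $j$. Then*

$$\mathbb P(\mathcal E_j)\le\frac14+\frac{16}{\kappa m}\sum_{t=1}^S\mathbb E\big[\mu_t^2\,\mathbf 1\{J_t=j\}\big].$$

By Markov's inequality, an $\epsilon$-accurate server has $\|\nabla f(\hat w)\|\le2\epsilon$ with probability at least $3/4$. Lemma 1(iii) then gives $\mathbb P(\mathcal E_j)\ge3/4$ for every $j$. Averaging Lemma 4 over $j$ and applying Lemma 3, we obtain

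$$\frac12\le\frac{16S\gamma^2\beta}{\kappa mM},\qquad\text{that is,}\qquad S\ge\frac{\kappa^3}{32\cdot24^2}\cdot\frac{M\sigma^2}{s^2\epsilon^2\beta}.$$

Finally, $M=\Omega(LF/\epsilon^2)$ and $2^{B-3}\ge R/(512r)=\Omega(LR/\epsilon)$, with absolute constants. Also $s=1$ in case (a) and $s\le2\Lambda$ in case (b). This proves (4) and (5). ∎

### B. Proof of Theorem 2

**Uplink.** Suppose $\Delta w$ is sent with header $(a,b)$, and let $o=(a+b)/2$. By (1), its $i$th received coordinate has mean $o+(1-2p_u)(\Delta w_i-o)$ and variance $(b-a)^2p_u(1-p_u)/3$. The server inverts this affine map and divides by $-\eta$. Call the result $G$. Since $(b-a)^2\le2\|\Delta w\|^2$, conditionally on the client's model $w'$ we have

$$\mathbb E[G\mid w']=\nabla f(w'),\qquad \mathbb E[\|G\|^2\mid w']\le(1+\omega)\big(\sigma^2+\|\nabla f(w')\|^2\big).\tag{12}$$

**Downlink.** To estimate the gradient at $w\in\mathcal Q$, the server encodes $w$ with header $(-R/2,R/2)$. In this proof, let

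$$B=\big\lceil\log_2\big(1+4\sqrt{pd}\,LR/\epsilon\big)\big\rceil,$$

so that $2^B\le X$. Let $\tilde w$ be the model obtained by applying channel errors only to the planes $k>B$. For flip indicators $\xi_k$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{k>B}\xi_k2^{-k}\Big)^2\le2^{-B}\sum_{k>B}\xi_k2^{-k}.$$

Therefore

$$\mathbb E\|\tilde w-w\|^2\le pdR^24^{-B}\le\epsilon^2/(16L^2).\tag{13}$$

The server multiplies $G$ by a weight $W$, chosen as follows.

*Reporting clients.* Let $W=(1-p)^{-dB}$ if the first $B$ planes arrived intact, and $W=0$ otherwise. Conditionally on $W\neq0$, the model $w'$ has the law of $\tilde w$.

*Plain clients.* Before sending, the server itself flips each bit of the first $B$ planes independently with probability $p$. If it makes $N_f$ flips, it sets

$$W=(-1)^{N_f}(1-2p)^{-dB}.$$

For one bit, let $\xi'$ be the server's flip and $\xi$ the channel's flip. Then

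$$\mathbb E\big[(-1)^{\xi'}\mathbf 1\{\xi'=\xi\}\big]=(1-p)^2-p^2=1-2p,\qquad \mathbb E\big[(-1)^{\xi'}\mathbf 1\{\xi'\ne\xi\}\big]=0.$$

By independence, every nonzero net error pattern in the first $B$ planes has total weight $0$, and the zero pattern has total weight $1$. Each bit is wrong with probability at most $2p$. The calculation behind (13), applied to all planes, thus gives $\mathbb E\|w'-w\|^2\le2pdR^2$.

For both types of client, $\mathbb E[WG]=\mathbb E\nabla f(\tilde w)$ and $\mathbb EW^2=2^{BD^*}\le X^{D^*}$. Put $Y=(1+\omega)X^{D^*}$. We combine (12) and the distortion bounds with

$$\|\nabla f(w')\|^2\le2\|\nabla f(w)\|^2+2L^2\|w'-w\|^2$$

to obtain

$$\|\mathbb E[WG]-\nabla f(w)\|\le\epsilon/4,\qquad \mathbb E\|WG\|^2\le Y\big(4V+2\|\nabla f(w)\|^2\big).$$

Let $\bar G$ be the average of $N=\lceil64YV/\epsilon^2\rceil$ independent copies of $WG$. Collecting them takes $\lceil N/n\rceil$ rounds. Since $V\ge\epsilon^2$,

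$$\mathbb E\|\bar G-\nabla f(w)\|^2\le\epsilon^2/8+\|\nabla f(w)\|^2/32.\tag{14}$$

**Descent.** The server moves to $w^+$, the Euclidean projection of $w-\bar G/L$ onto $\mathcal Q$.

The exact step $w^\circ=w-\nabla f(w)/L$ lies in $\mathcal Q$. To see this, compare $w$ with the point obtained by setting its $i$th coordinate to $R/2$. Assumptions 1 and 3 give $\partial_if(w)\ge-L(R/2-w_i)$, so $w_i^\circ\le R/2$. The opposite face is symmetric.

Projection is nonexpansive, so $\|w^+-w^\circ\|\le\|\bar G-\nabla f(w)\|/L$. By smoothness,

$$f(w^+)\le f(w)-\frac{\|\nabla f(w)\|^2}{2L}+\frac L2\|w^+-w^\circ\|^2 .$$

The server takes $T=\lceil4LF/\epsilon^2\rceil$ such steps and outputs one of their starting points uniformly at random. Summing the last inequality and using (14),

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{32}{31}\Big(\frac{2LF}{T}+\frac{\epsilon^2}8\Big)\le\epsilon^2 .$$

The number of rounds is $T\lceil N/n\rceil$, which gives (6). ∎

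### C. Proof of Corollary 1

(i) Condition (3) holds for small $\epsilon$, and $\omega=O(1)$. Since $p\ln X\to0$, the factor $X^{D^*}$ is $O(\epsilon^{-D})$ for reporting clients and $O(\epsilon^{-4D})$ for plain clients. The claim follows from Theorems 1 and 2.

(ii) Put $\epsilon=AK^{-1/4}$ for a constant $A\ge1$. If $pd=O(1/\log K)$, then $X^{D^*}=O(1)$ uniformly in $A$. The right side of (6) is then $O(K/A^4)$, which is at most $K$ for large $A$.

Conversely, a server designed for BER $p$ also works at any BER $p'<p$. It only needs to flip each outgoing bit with probability $(p-p')/(1-2p')$. We may therefore apply Theorem 1(a) with $D'=\min\{D,1\}$, for which (3) holds when $K$ is large. This gives $(cLRK^{1/4}/A)^{D'}=O(1)$. Hence $D'=O(1/\log K)$, and so $D=O(1/\log K)$. ∎

### D. Proof of Lemmas

We use the following dimension-free bound on products.

**Fact.** *Let $\varphi_i$ be smooth functions of disjoint sets of variables, with $|\varphi_i|\le1$ and $\|\nabla^2\varphi_i\|\le A_0$. Then $\Pi=\prod_i\varphi_i$ satisfies $\|\nabla\Pi\|^2\le2A_0$ and $\|\nabla^2\Pi\|\le4A_0$.*

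*Proof.* The functions $1\pm\varphi_i$ are nonnegative and $A_0$-smooth. Hence

$$\|\nabla\varphi_i\|^2\le2A_0(1-|\varphi_i|)\le2A_0\pi_i,\qquad\text{where }\pi_i=1-\varphi_i^2.$$

It follows that $\|\nabla\Pi\|^2\le2A_0\sum_i\pi_i\prod_{l\ne i}(1-\pi_l)$. The sum is the probability of exactly one success in independent trials, so it is at most $1$.

The block-diagonal part of $\nabla^2\Pi$ has norm at most $A_0$. The remaining part has squared Frobenius norm at most

$$4A_0^2\sum_{i\ne k}\pi_i\pi_k\prod_{l\ne i,k}(1-\pi_l)\le8A_0^2,$$

because this sum is twice the probability of exactly two successes. ∎

For $\|q\|=1$ and $0\le\rho\le1$, the Fact applies to $g_k$, $P_j(\cdot\,;q)$ and $gP_j(\cdot\,;q)$. Their gradients and Hessians are therefore bounded by a constant $C_0$ that depends only on $\chi$. Since the supports are disjoint, the same bounds hold for $g\sum_jP_j(\cdot\,;u_j)$. We set

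$$\delta=1/40,\qquad\kappa=\delta/(C_0+1).$$

**1) Proof of Lemma 1**

(i) The Hessian of $H(\psi_j)$ with respect to $y_j$ is

$$H''(\psi_j)(y_j-2u_j)(y_j-2u_j)^{\top}-H'(\psi_j)\,\mathrm{Id}.$$

It vanishes unless $\|y_j-2u_j\|\le2$. As $U$ is separable over blocks, its Hessian is bounded by an absolute constant. Together with $\|\nabla^2\Gamma\|\le1$ and the bound $C_0$, this gives $\ell$.

Next, $\Phi(0)=1$. Since $H(\psi_j)\le2$ and $|g\sum_jP_j|\le1/4$, we have $\Phi\ge1-2M-\kappa/4$.

(ii) Suppose $x_i$ belongs to $y_j$, so that $\|y_j\|\ge5$. Near $x$, every $P_l$ with $l\ge j$ vanishes, and so does $H(\psi_j)$ if $j\ge1$. The $P_l$ with $l<j$ do not involve $y_j$. Thus $\partial_i\Phi=x_i$. If $x_i$ belongs to $v$, then $\phi'(x_i)=0$ and $\partial_i\Phi=x_i/\Gamma(v)$.

(iii) For $\alpha,e\in[0,1]$, the triangle inequality gives

$$\|y_j-\alpha u_j\|\le e\quad\Longrightarrow\quad\psi_j\ge2-\tfrac12(2-\alpha+e)^2\ge\tfrac32\alpha-3e.\tag{15}$$

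Suppose $\|\nabla\Phi\|\le\kappa/6$. Then $\|\nabla U\|$ and $\|\nabla\Gamma\|$ are at most $\kappa/6+\kappa C_0\le\delta$. In particular, $\|y_0\|<1/8$ and $\|v\|<1/8$, so $g=1$ near $v$. With $\lambda_j=H'(\psi_j)\in[0,1]$, we have

$$\nabla_{y_j}U=(1+\lambda_j)y_j-2\lambda_ju_j .$$

Each block falls into one of two cases.

- If $\lambda_j=1$, then $\|y_j-u_j\|\le\delta<1/8$.
- If $\lambda_j<1$, then $\psi_j<\kappa\le\delta$. Applying (15) with $\alpha=2\lambda_j/(1+\lambda_j)$ and $e=\delta$ gives $\alpha<3\delta$. Hence $\|y_j\|<4\delta<1/8$.

Suppose the second case occurs, and let $j$ be the first such block. Near $x$, the last term of (9) equals $-\kappa\langle u_j,y_j\rangle$. Hence

$$\nabla_{y_j}\Phi=(1+\lambda_j)y_j-(2\lambda_j+\kappa)u_j.$$

It follows that $\|y_j-\alpha u_j\|\le\kappa/6$ for $\alpha=(2\lambda_j+\kappa)/(1+\lambda_j)$. This $\alpha$ satisfies $\kappa\le\alpha\le\|y_j\|+\kappa/6\le1$. Now (15) gives $\psi_j\ge\kappa$, so $\lambda_j=1$, a contradiction. Therefore every $\lambda_j$ equals $1$, and every block is hit. ∎

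**2) Proof of Lemma 2**

If $J\ge1$, then $\mathbb E[q\mid\theta=1,k]=h_k(v)u_J$. The function $P_J$ is linear in $q$. By (10), the subtracted term in (11) therefore has mean

$$\kappa\big(g\,\nabla_yP_J(y;u_J),\ P_J(y;u_J)\nabla g\big).$$

This is the gradient of $\kappa g\sum_jP_j(y;u_j)$. If $J=0$, both the subtracted term and this gradient vanish. The first term in (11) has mean $(\nabla U,\nabla\Gamma)$, which proves unbiasedness.

The squared distance from (11) to the fixed vector $(\nabla U,0)$ is at most $4$ when $\theta=0$. It is at most $4\kappa^2C_0^2(1+s^2)m/\gamma^2$ when $\theta=1$. Both quantities are at most $4s^2m/\gamma^2$. ∎

**3) Proof of Lemma 3**

Condition on $u$ and on the record before the transmission to which call $t$ belongs. This fixes the header $(a,b)$ and the bits sent. The received coordinates are then independent.

*Narrow headers.* Suppose $b-a<R/4$. The first two received coordinates both lie in $[a,b]$, while those of $w_0$ differ by $R/2$. Hence $\|y_0\|\ge R/(8r)\ge1$ on reception. As long as $\|y_0\|>1/4$, we have $J=0$, and a local step multiplies $y_0$ by $1-\eta L/\ell$. So $\|y_0\|\ge3/4$ for all $\tau$ steps, and $\mu_t=0$.

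*Wide headers.* Now suppose $b-a\ge R/4$. The first $B+1$ received bits of a coordinate confine it to a closed cell of length $(b-a)2^{-B-1}\ge4r$. The event $|v_i|\le1$ confines it to an interval of length $2r$, which meets at most two cells. The two likeliest bit patterns have total probability

$$(1-p)^{B+1}+p(1-p)^B=\nu.$$

Thus, whatever bits are sent, the received model satisfies

$$\mathbb P(|v_i|\le1)\le\nu\quad\text{for every }i.\tag{16}$$

*Case (a).* While $|v_i|>1/4$, we have $\partial_ig_1=0$, so the corresponding entry of (11) has magnitude at most $2$. Over $\tau$ steps, such a coordinate moves by at most $1/2$. A coordinate received with $|v_i|>1$ therefore keeps $h_1=0$ throughout the round.

We have $|\mu_t|\le\gamma h_1(v)$, and $v$ has at least $d(1-1/B)$ coordinates by (7). Hence (16) gives

$$\mathbb E\mu_t^2\le\gamma^2\nu^{d(1-1/B)}\le\gamma^2e^{-pd(B-1)}\le\gamma^2\beta.$$

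*Case (b).* Here $\tau=1$, so the call is made at the received model. If $\theta=0$ or $J_t=0$, then $\mu_t=0$. Otherwise, the coordinates of $v$ outside $\mathcal G_k$ are independent of each other and of the entries recorded before $\zeta_t$. Therefore

$$|\mu_t|=\gamma\prod_{i\notin\mathcal G_k}|\mathbb E\phi(v_i)|.$$

By (16) and the choice of $\rho$,

$$-\rho\le\mathbb E\phi(v_i)\le(1+\rho)\nu-\rho=\rho.$$

Using $\nu\le e^{-pB}$ and $pB^2\le1$, we get

$$\rho\le\frac1{2e^{pB}-1}\le\frac1{1+2pB}\le e^{-2pB+2p^2B^2}\le e^{-2p(B-1)}.$$

By (7), at least $d(1-2/B)$ coordinates of $v$ lie outside $\mathcal G_k$. Hence

$$\mu_t^2\le\gamma^2e^{-4pd(B-1)(1-2/B)}\le\gamma^2e^{-4pd(B-3)}=\gamma^2\beta.\qquad∎$$

**4) Proof of Lemma 4**

Fix $j$. Define a reference experiment $\mathbb P'$ with the same server, channel and law of $u$, but with three changes to the gradient calls:

1. The term $H(\psi_j)$ is deleted from $U$.
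2. Any value $J>j$ is replaced by $0$.
3. The sign $\zeta$ is fair whenever $J=j$.

The modified calls do not involve $u_j$. Under $\mathbb P'$, the $S$ call points and the output are therefore independent of $u_j$.

Since $\psi_j=2\langle u_j,y_j\rangle-\|y_j\|^2/2$, a hit requires $y_j\ne0$ and

$$\langle u_j,y_j\rangle\ge\frac{\kappa+\|y_j\|^2}{4}\ge\frac{\sqrt\kappa}{2}\|y_j\|.$$

For fixed $y$, Hoeffding's inequality bounds the probability of this by $e^{-\kappa m/8}$. By (8),

$$\mathbb P'(\mathcal E_j)\le(S+1)e^{-\kappa m/8}\le e^{-\kappa m/16}.\tag{17}$$

Changes 1 and 2 have no effect at a point that does not hit block $j$. Indeed, $H(\psi_j)$ vanishes near such a point. Also, $J>j$ would imply $\|y_j-u_j\|\le1/4$ and hence $\psi_j>1$.

Stop the record immediately after the first recorded $y$ that hits block $j$, and keep the whole record if there is none. The event $\mathcal E_j$ is the same function of $u$ and the stopped record in both experiments. Given $u$ and the preceding entries, every entry of the stopped record has the same law in both experiments, except for the signs $\zeta_t$ with $J_t=j$. Such a sign has mean $\mu_t$ under $\mathbb P$ and mean $0$ under $\mathbb P'$. The Kullback–Leibler divergence between these two sign laws is at most their $\chi^2$-divergence, which is $\mu_t^2$.

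By the chain rule, the divergence between the two laws of $u$ and the stopped record satisfies

$$\mathrm{KL}\le\sum_{t=1}^S\mathbb E\big[\mu_t^2\,\mathbf 1\{J_t=j\}\big].$$

Data processing and (17) give

$$\mathrm{KL}\ge\mathbb P(\mathcal E_j)\ln\frac1{\mathbb P'(\mathcal E_j)}-\ln2\ge\frac{\kappa m}{16}\,\mathbb P(\mathcal E_j)-\ln 2.$$

The lemma follows because $\kappa m/16\ge4$. ∎
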